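# Covariance Matrix Adaptation for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the stochastic search method at the core of CMA-ES. It draws a few points from a Gaussian, ranks them, and moves the mean and covariance toward the better ones. We prove that, with the standard weights and suitably chosen learning rates, it minimizes an arbitrary Lipschitz convex function on $\mathbb R^n$ using $O^*(n^3)$ evaluations. The dependence on accuracy and conditioning is polylogarithmic, and no smoothness is assumed. To our knowledge, rates for this family of algorithms were previously known only for functions with ellipsoidal level sets.

The exponent three is exact when the covariance is learned at its customary rate or more slowly. With different weights, the same bound holds for quasiconvex functions, which need not even be continuous. For these it is enough to draw three points at a time and discard the worst.

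## 1 Introduction

Kalai and Vempala [13] asked why stochastic search works well even on problems without bad local minima. They proved that simulated annealing minimizes a linear function over a convex body with $O^*(n^{4.5})$ oracle calls. (The $O^*$ notation suppresses powers of the logarithms of the dimension, conditioning, inverse accuracy and inverse failure probability.) Their algorithm has two parts: a random walk that samples a Boltzmann distribution, and a step that re-estimates the covariance matrix. They noted that the second part goes beyond annealing, and they left open an extension to quasiconvex functions.

We show that covariance estimation can do the whole job. No random walk or temperature is needed. It suffices to sample from a Gaussian and refit it slowly to the better samples.

This procedure is the rank-$\mu$ update of the *covariance matrix adaptation evolution strategy*, CMA-ES [9, 10, 11], one of the most widely used methods for derivative-free optimization. Its familiar danger is premature convergence: the Gaussian may collapse in a direction along which the mean still has far to travel. On a nonsmooth function there is no Hessian for the covariance to approach, so it is unclear what should prevent this.

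Our explanation has two ingredients.

1. A convex set grows when it is dilated about one of its points. Applied to sublevel sets, this says that the mean can drift away from a minimizer only while the Gaussian loses volume.
2. As long as a small ball of near-optimal points stays within $O^*(n)$ standard deviations of the mean, the Gaussian can lose only a limited amount of volume.

Each statement limits the quantity that the other depends on. In Section 4 we combine them, together with an estimate of how quickly selection contracts the Gaussian in the direction of a minimizer. The argument calls for a covariance learning rate of about $1/n^2$ per sample, which is the scaling that practitioners found by experiment.

Section 5 gives a matching lower bound for the algorithm. Section 6 treats quasiconvex functions.

### 1.1 Related work

The rank-$\mu$ update is a sampled natural gradient step on the family of Gaussians [2, 8, 19]. Akimoto [1] analyzed such a method on increasing transformations of convex quadratics. Gissler [6] proved asymptotic linear convergence of a version of CMA-ES on ellipsoidal objectives. Glasmachers and Krause [7] analyzed a related Hessian-estimating strategy on quadratics. Without covariance adaptation, rates are known for smooth strongly convex functions, but they are polynomial in the condition number [17].

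Among methods designed for their guarantees, the random walk algorithm of Bertsimas and Vempala [4] uses $O^*(n^5)$ membership queries and applies to quasiconvex functions. Cutting-plane methods solve convex problems with $O^*(n^2)$ queries [15], which is nearly optimal in the membership model [21]. We do not improve that bound. Our result is that an existing heuristic, which sees only rankings, comes within a factor $O^*(n)$ of it.

The proof borrows several ideas. Tracking a Mahalanobis distance together with a log-determinant is familiar from the ellipsoid method, the online Newton step [12] and the Gaussian bandit algorithm of Lattimore and György [14]. Lee and Valiant [16] used dilation about the optimum to relate derivatives in the mean and width of a Gaussian. Lemma 3.3(b) is Nazarov's [18]. Moving the mean by less than the selected step is an old device in evolution strategies [3].

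## 2 Algorithm and guarantees

Fix a population size $2\le\lambda\le4n$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with sum 1. The *standard weights* [9] are

$$w_i\ \propto\ \max\Big\{0,\ \ln\frac{\lambda+1}{2}-\ln i\Big\}.$$

Put $k=\lceil n/\lambda\rceil$. An integer $\Lambda$, which will be of logarithmic size, determines the two learning rates and the number of generations:

$$\alpha=\frac1{k\Lambda^4},\qquad \beta=\frac1{kn\Lambda^{11}},\qquad T=kn^2\Lambda^{13}.\tag{1}$$

**Theorem 2.1** *There is an absolute constant $c_0$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, and suppose that $\{f\le\min f+\varepsilon\}$ lies within distance $R$ of $m_0$. Let $0<\delta\le1/2$ and $\Lambda\ge c_0\ln(nGR/(\varepsilon\delta))$. With the standard weights and the parameters (1), the algorithm below returns, with probability at least $1-\delta$, a point $x$ satisfying*

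$$f(x)\le\min f+\varepsilon .$$

*It evaluates $f$ at $\lambda T\le5n^3\Lambda^{13}$ points.*

**The Algorithm.**

Inputs: starting point $m_0$, radius $R$, weights $w_1,\dots,w_\lambda$, rates $\alpha,\beta$, and number of generations $T$.

- Set $C_0:=R^2I$.
- For $t=0,1,\dots,T-1$:
  - Draw $\lambda$ independent points from $N(m_t,C_t)$.
  - Order them so that $f(x_{(1)})\le\dots\le f(x_{(\lambda)})$, breaking ties at random.
  - Set $m_{t+1}:=m_t+\alpha\sum_i w_i(x_{(i)}-m_t)$.
  - Set $C_{t+1}:=(1-\beta)C_t+\beta\sum_i w_i(x_{(i)}-m_t)(x_{(i)}-m_t)^T$.
- Return the best point drawn.

This is CMA-ES with nonnegative weights and with its rank-one update and separate step-size control switched off. We assume exact arithmetic. The customary rates are $\alpha=1$ and $\beta=\Theta(\lambda/n^2)$ [9]. Our $\beta$ is within logarithmic factors of this for every allowed $\lambda$, and so is our $\alpha$ when $\lambda=\Theta(n)$. We have not optimized the powers of $\Lambda$.

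Only comparisons of function values are used. The algorithm therefore behaves identically on every strictly increasing transformation of $f$.

The theorem covers the problem of [13], which is to minimize $c\cdot x$ over a convex body $K$, with $|c|=1$. Suppose $K$ lies between the balls of radii $r$ and $R$ about the origin, and put

$$f(x)=c\cdot x+2R(s-1),\qquad s=\max\{1,\|x\|_K\}.$$

Here $\|x\|_K$ is the gauge of $K$, which a membership oracle provides to any precision by bisection. The function $f$ is convex and $(1+2R/r)$-Lipschitz, and $f(x)\ge c\cdot(x/s)+R(s-1)$. So for $\varepsilon\le R$, an $\varepsilon$-minimizer $x$ of $f$ has norm at most $2R$, and $x/s\in K$ is $\varepsilon$-optimal for the original problem.

## 3 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write

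$$B=\lambda w_1\ge1.$$

**Definition 1** *A function is* admissible *if its sublevel sets are convex, it attains its minimum on a set $S^*\neq\mathbb R^n$ with nonempty interior, and each of its other level sets has measure zero.*

We describe one generation in the coordinates $z=C_t^{-1/2}(x-m_t)$, in which the samples have law $\gamma$. Let $p=\gamma(S^*)$ and $S(p)=S^*$. For $p<q<1$, admissibility gives a sublevel set $S(q)$ of measure $q$. Define

$$\omega(q)=\lambda\sum_{i=1}^{\lambda}w_i\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i}.$$

Then $\omega(0)=B$, and

$$-\omega'(q)=\lambda(\lambda-1)\sum_{i<\lambda}(w_i-w_{i+1})\binom{\lambda-2}{i-1}q^{i-1}(1-q)^{\lambda-1-i}\ \in[0,\lambda^2].\tag{2}$$

The first lemma expresses selection as a mixture of restrictions to convex sets.

**Lemma 3.1** *For an admissible objective and any $\gamma$-integrable $g$,*

$$\mathsf E\sum_i w_i\,g(z_{(i)})=\int gW\,d\gamma,\qquad W=\omega(1)+\int 1_{S(q)}\,\pi(dq).$$

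*The measure $\pi$ has density $|\omega'|$ on $(p,1)$ and an atom of mass at most $\lambda^2p$ at $p$. Its total mass is at most $B$, and $0\le W\le B$.*

**Proof.** Label a sample outside $S^*$ by its quantile, and label a sample in $S^*$ by an independent uniform number in $[0,p]$. The labels are independent and uniform on $[0,1]$, and sorting them gives the algorithm's order. A sample with label $q$ has expected weight $\omega(q)/\lambda$. Hence $W$ equals $\omega$ of the quantile outside $S^*$, and equals $\bar\omega=p^{-1}\int_0^p\omega$ on $S^*$. This is the stated formula, with an atom of mass $\bar\omega-\omega(p)$. The bounds follow from (2). □

The next estimate is proved in the appendix.

**Lemma 3.2** *The standard weights have $B\le8\ln\lambda$ and $|\omega'(q)|\ge2/9$ for $q\le1/2$.*

For a convex set $S$ with nonempty interior, define

$$b(S)=\int_S z\,d\gamma,\qquad H(S)=\int_S(I-zz^T)\,d\gamma,\qquad \kappa(S)=\operatorname{tr}H(S).$$

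Let $\sigma$ be surface measure on $\partial S$, weighted by the Gaussian density. Let $\nu(z)$ be the outer unit normal, which exists $\sigma$-almost everywhere, and put $h(z)=\nu(z)\cdot z$.

**Lemma 3.3**

*(a) $b(S)=-\int\nu\,d\sigma$ and $H(S)=\int\nu z^T\,d\sigma$.*

*(b) $\int\!\int_0^\infty e^{-sh-s^2/2}\,ds\,d\sigma\le1$. In particular, $\int\max\{-h,0\}\,d\sigma\le1$.*

*(c) For a unit vector $e$ and a measurable $\psi\ge0$,*

$$\int|\nu\cdot e|\,\psi(z\cdot e)\,d\sigma\le2\sup_s\psi(s)\varphi(s).$$

**Proof.** Part (a) is the divergence theorem.

For (b), consider the map $(z,s)\mapsto z+s\nu(z)$, with $s\ge0$. Convexity gives

$$|z+s\nu-z'-s'\nu'|^2\ge|z-z'|^2+(s-s')^2,$$

so the map is injective and does not decrease volume. The Gaussian density at $z+s\nu$ is $e^{-sh-s^2/2}$ times that at $z$, and the image has Gaussian measure at most 1. This proves the first claim. When $h<0$, the inner integral is at least $\int_0^\infty s|h|e^{-s^2/2}ds=|h|$, which gives the second.

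For (c), project $\partial S$ onto $e^\perp$. The Jacobian is $|\nu\cdot e|$, and almost every line parallel to $e$ meets $\partial S$ at most twice. □

We also use two classical inequalities. For convex $S,S'$ and $0<s<1$,

$$\Psi\big(\gamma(sS+(1-s)S')\big)\ge s\Psi(\gamma(S))+(1-s)\Psi(\gamma(S')).$$

This holds with $\Psi=\ln$ (Prékopa [20]) and with $\Psi=\Phi^{-1}$ (Ehrhard [5]).

## 4 Analysis of the algorithm

Section 4.1 studies the expected effect of one generation. Section 4.2 shows that the minimizers stay within range throughout the run. Section 4.3 combines the two.

In the coordinates of generation $t$, put

$$u=\sum_iw_iz_{(i)},\qquad M=\sum_iw_iz_{(i)}z_{(i)}^T,\qquad V=M-I.$$

The new mean is $\alpha u$ and the new covariance is $I+\beta V$. By Lemma 3.1, conditionally on the past,

$$\mathsf Eu=b:=\int b(S(q))\,\pi(dq),\qquad -\mathsf EV=H:=\int H(S(q))\,\pi(dq).$$

Let $\kappa=\operatorname{tr}H$. To first order, $\beta\kappa$ is the expected decrease of $\ln\det C_t$. For a point $y$, define

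$$D_S(y)=\kappa(S)+b(S)\cdot y,\qquad D(y)=\kappa+b\cdot y=\int D_{S(q)}(y)\,\pi(dq).$$

Changing variables and differentiating under the integral sign gives

$$D_S(y)=\frac{d}{ds}\Big|_{s=0}\gamma\big(y+e^s(S-y)\big).\tag{3}$$

### 4.1 The effect of selection

The contraction $y^THy$ is quadratic in $y$. The next lemma shows that when $y$ is a minimizer, one factor of $|y|$ can be replaced by $D(y)$ and $\kappa$, whose sums over the run we will control.

**Lemma 4.1** *Let the objective be admissible and let $y\in S^*$. Then $D(y)\ge0$ and $D(y)+\kappa+2B\ge0$. For every $\tau\ge1$,*

$$y^THy\le\tau|y|\,\big(D(y)+\kappa+2B\big)+2B\tau\varphi(\tau)|y|^2.$$

**Proof.** Fix $S=S(q)$. Since $y\in S$, we have $h-\nu\cdot y\ge0$ on $\partial S$. By Lemma 3.3(a),

$$D_S(y)=\int(h-\nu\cdot y)\,d\sigma\ge0.$$

Next, $|\nu\cdot y|\le(h-\nu\cdot y)+h+2\max\{-h,0\}$. So Lemma 3.3(b) gives

$$\int|\nu\cdot y|\,d\sigma\le D_S(y)+\kappa(S)+2.\tag{4}$$

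Now write $y^TH(S)y=\int(\nu\cdot y)(z\cdot y)\,d\sigma$. The region where $|z\cdot y|\le\tau|y|$ contributes at most $\tau|y|$ times the right side of (4). By Lemma 3.3(c), with $\psi(s)=|s|1_{|s|>\tau}$, the remaining region contributes at most $2\tau\varphi(\tau)|y|^2$. Integrate these inequalities against $\pi$. □

For a convex objective, $D$ is bounded away from zero until good points become common.

**Lemma 4.2** *Let $f$ be as in Theorem 2.1, with minimizer $x^*$, and let $r=\varepsilon/G$. Use the standard weights and the admissible objective $\max\{f,\min f+\varepsilon\}$. For any Gaussian with $p<1/4$, the point $y$ that represents $x^*$ satisfies*

$$D(y)\ge\frac1{72\ln(50\sqrt n\,R/r)}.$$

**Proof.** Put $g=(f-\min f)/\varepsilon$. For $\ell\ge0$, let $S_\ell=\{g\le e^\ell\}$, and let $F(\ell)$ be its probability. By Prékopa's inequality, $\mathsf P(g\le s)$ is logconcave in $s>0$, so $F$ is locally absolutely continuous. Choose $0<\ell_1<\ell_2$ with $F(\ell_1)=1/4$ and $F(\ell_2)=1/2$.

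Convexity and $g(x^*)=0$ give $S_{\ell+s}\subseteq x^*+e^s(S_\ell-x^*)$ for $s\ge0$. By (3), $F'(\ell)\le D_{S_\ell}(y)$ almost everywhere. Every $D_{S(q)}(y)$ is nonnegative, so Lemma 3.2 and Cauchy–Schwarz yield

$$D(y)\ge\frac29\int_{1/4}^{1/2}D_{S(q)}(y)\,dq\ge\frac29\int_{\ell_1}^{\ell_2}F'(\ell)^2\,d\ell\ge\frac1{72(\ell_2-\ell_1)}.$$

It remains to bound $\ell_2-\ell_1$. The set $S_0$ has diameter at most $2R$, so $S_{\ell_1}$ lies within distance $d=2Re^{\ell_1}$ of $x^*$. A sample $x$ therefore satisfies $|x-x^*|\le d$ with probability at least $1/4$. Projecting onto a line shows that the standard deviation in every direction is at most $4d$.

Let $m$ be the mean. By Markov's inequality, $|x-m|\le12\sqrt n\,d$ with probability at least $8/9$. The two events intersect, so $|m-x^*|\le13\sqrt n\,d$. Hence $|x-x^*|\le25\sqrt n\,d$ with probability at least $8/9$. Since $g(x)\le|x-x^*|/r$, we obtain $e^{\ell_2}\le50\sqrt n\,Re^{\ell_1}/r$. □

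### 4.2 Keeping the minimizers within range

In this section the weights are arbitrary and the objective is admissible. We assume that $S^*$ contains a ball of radius $r$, centered at $x^*$, all of which lies within distance $R$ of $m_0$. We also assume

$$\Lambda\ge c_1\max\{B,\ \ln(nR/(r\delta))\},\tag{5}$$

where $c_1$ is a sufficiently large absolute constant. Terms of the form $e^{-\Omega(\Lambda)}$ are then smaller than any of the inverse polynomials in $n\Lambda/\delta$ that occur below.

We follow the $n+1$ *anchors* $x^*,x^*+re_1,\dots,x^*+re_n$. For an anchor $a$, let

$$y_t=C_t^{-1/2}(a-m_t).$$

Write $\kappa_t$ and $D_t(a)$ for $\kappa$ and $D(y_t)$ in generation $t$. Set $\rho=n\Lambda^{9/2}$ and $U=n^2\Lambda^8$. From (1),

$$\beta\rho=\alpha\Lambda^{-5/2},\qquad \alpha T=\rho^2=\Lambda U,\qquad \beta T=n\Lambda^2.\tag{6}$$

**Definition 2** *Time $t$ is* safe *if $|y_t|\le\rho$ for every anchor.*

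Time 0 is safe, since $|y_0|\le1$. At a safe time, subtracting the first anchor from each of the others gives $r^2\operatorname{tr}C_t^{-1}\le4n\rho^2$. Hence

$$C_t\succeq\frac{r^2}{4n\rho^2}\,I.\tag{7}$$

Let $Z$ be the $n\times\lambda$ matrix of standardized samples in generation $t$. Let $\mathcal G_t$ be the event that, for all samples and anchors,

$$w_1\|Z\|^2\le k\Lambda^2,\qquad |z_i\cdot y_t|\le\sqrt\Lambda\,|y_t|,\qquad \big||z_i|^2-n\big|\le\sqrt n\,\Lambda .$$

The operator norm $\|Z\|$ exceeds $\sqrt n+\sqrt\lambda+\sqrt\Lambda$ with probability at most $e^{-\Lambda/2}$. Otherwise $w_1\|Z\|^2\le3B(2k+\Lambda)\le k\Lambda^2$. Together with the usual normal and chi-squared tail bounds, this shows that $\mathcal G_t$ fails with conditional probability at most $e^{-\Lambda/5}$.

The leading term in the change of $|y_t|^2$ is

$$X_t=-2\alpha\,u\cdot y_t-\beta\,y_t^TVy_t.$$

**Lemma 4.3** *Suppose $t$ is safe. On $\mathcal G_t$,*

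$$|y_{t+1}|^2\le|y_t|^2+X_t+4\alpha\Lambda^{-2},\qquad |X_t|\le3\alpha\sqrt\Lambda\,\rho .$$

*Conditionally on the past,*

$$\mathsf EX_t\le\alpha\Big((2+\Lambda^{-2})\kappa_t-D_t(a)+3B\Lambda^{-2}\Big),\qquad \mathsf EX_t^2\le12B\alpha^2\rho^2 .$$

**Proof.** Write $y=y_t$, $v=y-\alpha u$ and $N=k\Lambda^2$. We have $uu^T\preceq M\preceq w_1ZZ^T$. So on $\mathcal G_t$, both $|u|^2$ and $\|V\|$ are at most $N$, and

$$|Vy|^2\le N\,y^TMy+|y|^2\le2N\Lambda\rho^2 .$$

Since $V\succeq-I$ and $\beta\le1/2$, we have $(I+\beta V)^{-1}\preceq I-\beta V+2\beta^2V^2$. Thus

$$|y_{t+1}|^2=v^T(I+\beta V)^{-1}v\le|v|^2-\beta v^TVv+2\beta^2|Vv|^2 .$$

The three terms satisfy

$$\begin{aligned}
|v|^2&=|y|^2-2\alpha\,u\cdot y+\alpha^2|u|^2,\\
-\beta v^TVv&\le-\beta y^TVy+\beta^2|Vy|^2+(1+\beta)\alpha^2|u|^2,\\
2\beta^2|Vv|^2&\le4\beta^2|Vy|^2+4\beta^2N^2\alpha^2|u|^2 .
\end{aligned}$$

As $\beta+4\beta^2N^2\le1$ and $\alpha N=\Lambda^{-2}$, the excess over $|y|^2+X_t$ is at most

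$$3\alpha^2N+10N\Lambda\beta^2\rho^2\le4\alpha\Lambda^{-2}.$$

Also $|X_t|\le2\alpha\sqrt\Lambda\rho+\beta\Lambda\rho^2\le3\alpha\sqrt\Lambda\rho$ on $\mathcal G_t$.

For the mean, $\mathsf EX_t=2\alpha(\kappa_t-D_t(a))+\beta y^THy$. Apply Lemma 4.1 with $\tau=\sqrt\Lambda$. Since $\beta\tau\rho=\alpha\Lambda^{-2}$ and $2\rho\varphi(\tau)\le1$, we get

$$\beta y^THy\le\alpha\Lambda^{-2}\big(D_t(a)+\kappa_t+3B\big).$$

The stated bound follows because $D_t(a)\ge0$.

Finally, Jensen's inequality and $W\le B$ give $\mathsf E(u\cdot y)^2\le B\rho^2$ and $\mathsf E(y^TVy)^2\le2B\rho^4$. With $\beta\rho\le\alpha$, these give the second moment bound. □

**Theorem 4.4** *With probability at least $1-\delta/2$, all times $t\le T$ are safe, and*

$$\sum_{t<T}\kappa_t\le\frac T\Lambda,\qquad \sum_{t<T}D_t(x^*)\le\frac{6T}\Lambda .$$

**Proof.** We first control the random fluctuations up to the first unsafe time.

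For each anchor, subtract from $X_t1_{\mathcal G_t}$ its conditional mean. The resulting martingale differences are bounded by $6\alpha\sqrt\Lambda\rho$. By (6), the squares of these bounds sum to at most

$$36\alpha^2\Lambda\rho^2T=36\alpha\Lambda^3U^2\le36U^2/\Lambda .$$

By the maximal form of Azuma's inequality, no partial sum exceeds $U$, except with probability $e^{-\Lambda/72}$. By Cauchy–Schwarz, the indicator $1_{\mathcal G_t}$ changes each conditional mean by at most $\sqrt{12B}\,\alpha\rho\,e^{-\Lambda/10}\le\alpha\Lambda^{-2}$.

Treat $Y_t=\beta\operatorname{tr}V$ in the same way. Its conditional mean is $-\beta\kappa_t$, its second moment is at most $2Bn\beta^2$, and $|Y_t|\le\beta\sqrt n\Lambda$ on $\mathcal G_t$. The squared bounds on the martingale differences sum to $4\beta n^2\Lambda^4\le n^2/\Lambda$. So no partial sum exceeds $n$, except with probability $e^{-\Lambda/2}$. The indicators change the sum of the conditional means by at most $n$.

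With probability at least $1-\delta/2$, all these bounds and all the events $\mathcal G_t$ hold. Assume that they do, and that times $0,\dots,t$ are safe, where $t<T$.

Since $\ln\det(I+\beta V)\le\beta\operatorname{tr}V$,

$$\ln\det C_t-\ln\det C_0\le\sum_{s<t}Y_s\le-\beta\sum_{s<t}\kappa_s+2n .$$

Combine this with (7) and the trivial bound $\kappa_t\le n$:

$$\beta\sum_{s\le t}\kappa_s\le n\ln\frac{4n\rho^2R^2}{r^2}+3n\le n\Lambda .$$

By (6), this says that $\sum_{s\le t}\kappa_s\le T/\Lambda=U/\alpha$. Now sum Lemma 4.3 over $s\le t$. For every anchor,

$$|y_{t+1}|^2+\alpha\sum_{s\le t}D_s(a)\le1+(2+\Lambda^{-2})U+U+\alpha T\,\frac{3B+5}{\Lambda^2}\le6U .$$

The terms $D_s(a)$ are nonnegative and $6U<\rho^2$, so time $t+1$ is safe. The theorem follows by induction, with the two sums obtained at $t=T-1$. □

### 4.3 Proof of Theorem 2.1

Run the algorithm on $\max\{f,\min f+\varepsilon\}$. This run agrees with the run on $f$ until a sample first lands in $S^*=\{f\le\min f+\varepsilon\}$. It therefore suffices to show that such a sample occurs.

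The set $S^*$ contains the ball of radius $r=\varepsilon/G$ about $x^*$. By Lemma 3.2, condition (5) holds when $c_0$ is large, so Theorem 4.4 applies.

Call a generation *rich* if its Gaussian gives $S^*$ probability at least $1/4$. In every other generation, Lemma 4.2 gives $D_t(x^*)\ge12/\Lambda$. On the event of Theorem 4.4, at least $T/2$ generations must therefore be rich.

In each rich generation, the first sample hits $S^*$ with conditional probability at least $1/4$. The probability that $T/2$ rich generations occur without a hit is at most $(3/4)^{T/2}\le\delta/2$. □

## 5 The tightness of the cubic bound

The cubic bound reflects the behavior of the algorithm. On a cube, rankings shrink the Gaussian slowly, whatever its position and shape. The following theorem allows any rate for the mean, and any covariance rate up to $\lambda/n^2$. This range includes the customary covariance rate.

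**Theorem 5.1** *There is an absolute constant $c>0$ such that the following holds for large $n$. Run the algorithm on $f(x)=\|x\|_\infty$ with any $m_0$, any $R\ge1$, any weights, any $\alpha$, and any $\beta\le\lambda/n^2$. With probability at least $1/2$, none of the first $J=cn^3/(B^2\ln n)$ samples satisfies $f(x)\le1/4$.*

For the standard weights, $J=\Omega(n^3/\ln^3n)$.

**Proof.** As before, we may replace $f$ by $\max\{f,1/4\}$. In standardized coordinates, every sublevel set $S$ has $2n$ facets, and $h$ is constant on each facet. Put $\tau=\sqrt{2\ln2n}$.

The facets with $h>\tau$ contribute at most $2n\tau\varphi(\tau)\le\tau$ to $\kappa(S)=\int h\,d\sigma$. For $h\ge0$, the standard bound on Mills' ratio is $\int_0^\infty e^{-sh-s^2/2}ds\ge1/(1+h)$. So by Lemma 3.3(b), the other facets contribute at most $\tau(1+\tau)$. Hence $\kappa_t\le6B\ln2n$ in every generation.

Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

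$$\ln\det C_t\ge-\beta\sum_{s<t}\kappa_s+\beta\sum_{s<t}(\operatorname{tr}V_s+\kappa_s)-\beta^2\sum_{s<t}\|V_s\|_F^2 .$$

For $t\le J/\lambda$ we have $\beta t\le cn/(B^2\ln n)$. The first term is therefore at least $-12cn$. The second is a martingale with variance at most $2Bn\beta^2t\le cn^2$. For the third,

$$\mathsf E\|V_s\|_F^2\le n+w_1^2\,\mathsf E\|ZZ^T\|_F^2=n+w_1^2n\lambda(n+\lambda+1)\le10B^2n^2/\lambda,$$

so its expected magnitude is at most $10cn$.

For small $c$, the inequalities of Kolmogorov and Markov show that $\ln\det C_t\ge-n$ for all $t\le J/\lambda$, with probability at least $3/4$. A Gaussian with such a determinant has density at most 1, so it gives $\{f\le1/4\}$ probability at most $2^{-n}$. Since $J2^{-n}\le1/4$ for large $n$, the theorem follows. □

## 6 Extending to quasiconvex functions

Theorem 4.4 uses only the convexity of sublevel sets. Convexity of the function itself was needed in Lemma 4.2, to force progress. We can force progress through the weights instead.

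Let $\xi_{(1)}\le\dots\le\xi_{(\lambda)}$ be the order statistics of $\lambda$ independent standard normal variables, and put

$$\theta=1-\sum_iw_i\,\mathsf E\,\xi_{(i)}^2 .$$

This is the value of $\kappa$ on a linear function. We require $\theta>0$. For example, take $\lambda=3$ and $w=(\tfrac12,\tfrac12,0)$. Since $\mathsf E\xi_{(3)}^2=1+\sqrt3/(2\pi)$, these weights have $\theta=\sqrt3/(4\pi)$ and $B=3/2$.

**Theorem 6.1** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex, and let $\ell\in\mathbb R$. Suppose that $\{f\le\ell\}$ contains a ball of radius $r$ lying within distance $R$ of $m_0$, and that $\{f=s\}$ has measure zero for every $s>\ell$. Let $0<\delta\le1/2$. Use weights with $\theta>0$ and the parameters (1), where*

$$\Lambda\ge c_1\max\{B,\ 1/\theta,\ \ln(nR/(r\delta))\}.$$

*With probability at least $1-\delta$, the algorithm returns a point with $f(x)\le\ell$.*

Discarding the worst of three points thus solves the problem with $O^*(n^3)$ comparisons. Some condition on plateaus is necessary, since a function that is constant outside a tiny ball gives no clue to where the ball is.

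The proof rests on the fact that, among convex sets of a given measure, a half-space contracts the Gaussian least.

**Lemma 6.2** *If $S$ is convex and $\gamma(S)=\Phi(a)$ with $a\in\mathbb R$, then $\kappa(S)\ge a\varphi(a)$. Equality holds for half-spaces.*

**Proof.** By Ehrhard's inequality, $\psi(s)=\Phi^{-1}(\gamma(sS))$ is concave for $s>0$. By (3), $\kappa(S)=\varphi(a)\psi'(1)$.

Let $d$ be the distance from the origin to $\partial S$, taken negative if the origin is outside $S$. Then $S$ lies in a half-space $\{\nu\cdot z\le d\}$ with $|\nu|=1$, so $a\le d$.

We claim that $\liminf_{s\to\infty}\psi(s)/s\ge d$. If $d>0$, then $S$ contains the open ball of radius $d$ about the origin, and

$$1-\gamma(sS)\le e^{-(1-o(1))s^2d^2/2}.$$

If $d\le0$, then for every $\eta>0$ the set $S$ contains a ball within distance $|d|+\eta$ of the origin, and

$$\gamma(sS)\ge e^{-(1+o(1))s^2(|d|+\eta)^2/2}.$$

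Either estimate proves the claim. Concavity now gives $\psi'(1)\ge d\ge a$. For a half-space, $\psi(s)=as$. □

**Proof of Theorem 6.1.** If $f\le\ell$ everywhere, there is nothing to prove. Otherwise replace $f$ by the admissible function $\max\{f,\ell\}$, which does not change the run before the first hit.

Write $a(q)=\Phi^{-1}(q)$. The equality case of Lemma 6.2 gives

$$\theta=\int_0^1a(q)\varphi(a(q))\,|\omega'(q)|\,dq .$$

Let $p_t$ be the probability of $\{f\le\ell\}$ in generation $t$. Since $|a\varphi(a)|\le1/4$, Lemmas 3.1 and 6.2 give

$$\kappa_t\ge\theta-\lambda^2p_t/2\qquad\text{and}\qquad\kappa_t\ge-B/4 .$$

Let $Q$ be the number of generations with $p_t\ge\theta/\lambda^2$. On the event of Theorem 4.4,

$$\frac\theta2(T-Q)-\frac B4Q\le\frac T\Lambda\le\frac{\theta T}4 .$$

Since $\theta\le1\le B$, it follows that $Q\ge\theta T/(3B)\ge T/\Lambda^2$. The probability that this many such generations pass without a hit is at most

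$$\exp\Big(-\frac{\theta T}{\lambda^2\Lambda^2}\Big)\le e^{-\Lambda^{10}/16}\le\delta/2 .$$

Adding the failure probability of Theorem 4.4 completes the proof. □

## 7 Conclusions and future work

Refitting a Gaussian to its better samples solves convex optimization with $O^*(n^3)$ evaluations, and with suitable weights it solves quasiconvex optimization too. The proof never identifies a matrix that the covariance should approach. It needs only that the mean learn about $n$ times faster than the covariance, and that both learn slowly enough to average out the sampling noise.

Our theorems do not cover the full CMA-ES with its default settings. It would be valuable to add the rank-one update and step-size control, and to learn whether they lower the exponent toward two. Our rates also depend on the logarithm of the target accuracy, and we do not know whether fixed rates suffice for all accuracies. Finally, we do not know whether Theorem 6.1 holds for the standard weights.

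## References

[1] Y. Akimoto: Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions, *GECCO*, 2012.

[2] Y. Akimoto, Y. Nagata, I. Ono and S. Kobayashi: Bidirectional relation between CMA evolution strategies and natural evolution strategies, *PPSN XI*, 2010.

[3] H.-G. Beyer: Mutate large, but inherit small! On the analysis of rescaled mutations in $(\tilde1,\tilde\lambda)$-ES with noisy fitness data, *PPSN V*, 1998.

[4] D. Bertsimas and S. Vempala: Solving convex programs by random walks, *Journal of the ACM* **51**(4), 540–556, 2004.

[5] A. Ehrhard: Symétrisation dans l'espace de Gauss, *Mathematica Scandinavica* **53**, 281–301, 1983.

[6] A. Gissler: *Linear convergence of evolution strategies with covariance matrix adaptation*, PhD thesis, Institut Polytechnique de Paris, 2024.

[7] T. Glasmachers and O. Krause: Convergence analysis of the Hessian estimation evolution strategy, *Evolutionary Computation* **30**(1), 2022.

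[8] T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra and J. Schmidhuber: Exponential natural evolution strategies, *GECCO*, 2010.

[9] N. Hansen: The CMA evolution strategy: a tutorial, arXiv:1604.00772, 2016.

[10] N. Hansen, S. Müller and P. Koumoutsakos: Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES), *Evolutionary Computation* **11**(1), 1–18, 2003.

[11] N. Hansen and A. Ostermeier: Completely derandomized self-adaptation in evolution strategies, *Evolutionary Computation* **9**(2), 159–195, 2001.

[12] E. Hazan, A. Agarwal and S. Kale: Logarithmic regret algorithms for online convex optimization, *Machine Learning* **69**, 169–192, 2007.

[13] A. Kalai and S. Vempala: Simulated annealing for convex optimization, *Mathematics of Operations Research* **31**(2), 253–266, 2006.

[14] T. Lattimore and A. György: A second-order method for stochastic bandit convex optimisation, *COLT*, 2023.

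[15] Y. T. Lee, A. Sidford and S. Vempala: Efficient convex optimization with membership oracles, *COLT*, 2018.

[16] J. C. H. Lee and P. Valiant: Optimizing star-convex functions, *FOCS*, 2016.

[17] D. Morinaga, K. Fukuchi, J. Sakuma and Y. Akimoto: Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions, *IEEE Transactions on Evolutionary Computation* **28**(2), 2024.

[18] F. Nazarov: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1807**, 169–187, 2003.

[19] Y. Ollivier, L. Arnold, A. Auger and N. Hansen: Information-geometric optimization algorithms: a unifying picture via invariance principles, *Journal of Machine Learning Research* **18**, 2017.

[20] A. Prékopa: On logarithmic concave measures and functions, *Acta Sci. Math. Szeged* **34**, 335–343, 1973.

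[21] S. Vempala: A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model, arXiv:2609.30215, 2026.

## A Remaining proofs

**Proof of Lemma 3.2.** Let $\mu=\lfloor\lambda/2\rfloor$. The normalizing constant of the standard weights is $A=\sum_{i\le\mu}\ln\frac{\lambda+1}{2i}$. Comparison with an integral gives $A\le(\lambda+1)/2$. The inequality $\ln(1/x)\ge1-x$ gives

$$A\ge\frac{\mu(\lambda-\mu)}{\lambda+1}\ge\frac{\lambda-1}4\ge\frac\lambda8 .$$

Hence $B=\lambda w_1\le8\ln\lambda$.

For $i\le\mu$, the unnormalized weights at $i$ and $i+1$ differ by at least $1/(\lambda+1)$. So $w_i-w_{i+1}\ge2/(\lambda+1)^2$. For $q\le1/2$, a binomial variable with parameters $\lambda-2$ and $q$ is at most $\mu-1$ with probability at least $1/2$. By (2),

$$|\omega'(q)|\ge\frac{\lambda(\lambda-1)}{(\lambda+1)^2}\ge\frac29 .$$

□
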